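# Analyzing the barren plateau phenomenon in deep quantum neural networks with transvections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Gao expressed the gradient variance of a circuit of Clifford gates and independent uniform rotations as a tensor network, which must then be contracted separately for each ansatz. In this paper, we evaluate this variance for all deep circuits of that class, with an optimal depth threshold and without any design assumption. A run of consecutive rotations is called a complete block if its axes generate the same transvection group as the whole circuit. Our main technical result is that every complete block on $n$ qubits contracts the second moment towards its limit by a factor $1-\Omega(n^{-2})$, whatever the number, order and locality of its gates. Hence $O(n^3)$ blocks determine the variance up to a small relative error, for every input state and every Hamiltonian. At this depth, every connected ansatz with few Pauli symmetries has barren plateaus unless it is free-fermionic. A nearest-neighbour ansatz shows that both exponents are optimal. We also extend the barren plateau bound to non-uniform angles.

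## 1 Introduction

Hybrid quantum-classical algorithms use a classical optimizer to tune a parameterized quantum circuit (PQC), with applications in chemistry, optimization and machine learning [2]. Their training can be obstructed by the barren plateau (BP) phenomenon, in which gradients are exponentially small in the number of qubits. BPs were first proved for unitary 2-designs [3], and later for circuits made of local 2-designs [4, 5].

Zhao and Gao [1] dispensed with designs for circuits of Clifford gates and independent uniform rotations. They wrote the gradient variance as a sum of $3^{m-1}$ ZX-diagrams, where $m$ is the number of parameters, and organized the sum into a tensor network. The diagrammatic method was developed further in [6, 7]. For a given circuit, the variance can also be estimated to additive error by sampling Clifford circuits [8, 9]. These results do not say how the variance of a general ansatz scales.

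Closed formulas are available when the circuit is a 2-design on its own Lie group. They were found for observables in the dynamical Lie algebra in [10, 11] and extended to other observables in [12, 13, 14]. The depth at which they become valid is controlled by a spectral gap. This gap has been studied for particular ensembles, including Haar-random gates in general architectures [15], rotations about uniformly random Pauli axes [16], and doped matchgate circuits [17]. For arbitrary axes, the closest result we know is Eberhard's polynomial diameter bound for classical groups generated by transvections [18]. It implies an inverse-polynomial gap, with unspecified exponent, when the axes generate an irreducible classical group. For the symmetric group acting on $N$ points, a rate $1-\Omega(N^{-2})$ is known from distributed averaging [19].

In this paper, we find the optimal worst-case rate for the whole class of Zhao and Gao. For a PQC $U(\vec\theta)$ on $n$ qubits, an input state $\rho$ and a Hamiltonian $H$, we study

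$$
\mathbf{Var}[\partial_j\langle H\rangle],\qquad \langle H\rangle=\mathrm{Tr}(\rho\,U^\dagger HU),\qquad \partial_j=\partial/\partial\theta_j .
$$

The PQC has *barren plateaus* if this variance is at most $2^{-\Omega(n)}\|H\|^2$. We count depth in complete blocks (Definition 1). For example, if a layer of Pauli rotations is repeated, each layer is a complete block. We prove the following.

1. Every complete block has gap $\Omega(n^{-2})$ (Theorem 2).
2. With $O(n^2(n+\log(1/\varepsilon)))$ complete blocks on each side of a gate, its gradient variance equals an explicit orbit average up to a factor $1\pm\varepsilon$, for all $\rho$ and $H$ (Theorem 3).
3. If the ansatz is connected and not free-fermionic, then after $O(n^3)$ blocks every parameter has variance at most $128\cdot2^{k-n}\|H\|^2$, where $k$ is the number of independent Pauli symmetries (Theorem 4). A similar bound holds for non-uniform angles (Theorem 5).
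4. The orders $n^{-2}$ and $n^3$ cannot be improved (Theorem 6).

The orbit average is the 2-design value considered in [12, 13, 14]. What is new is that the design hypothesis is replaced by a sharp bound on the depth.

Section 2 introduces the circuits and the algebraic tools. Section 3 proves the general results, and Section 4 applies them to four families of PQCs. The longer proofs are in the appendices.

## 2 Preliminary

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Parameterized quantum circuits

We use the following assumption, which includes that of [1].

**Assumption 1.**

1. Every gate is a fixed Clifford gate or a rotation about a Pauli string.
2. The angles $\theta_1,\dots,\theta_m$ of the rotations are independent and uniform on $[-\pi,\pi]$.

Label the Hermitian Pauli strings $P_p$ by $p\in V=\mathbb F_2^{2n}$. Then $P_pP_q\propto P_{p+q}$ and $P_pP_q=(-1)^{[p,q]}P_qP_p$, where $[\cdot,\cdot]$ is the symplectic form. We say that $p$ and $q$ commute if $[p,q]=0$.

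We move the Clifford gates to the end of the circuit and absorb them into $H$. After changing the signs of some angles, the circuit is

$$
U=R_{q_m}(\theta_m)\cdots R_{q_1}(\theta_1),\qquad R_q(\theta)=e^{-i\theta P_q/2}.
$$

The nonzero vectors $q_j$ are the *axes*. Put

$$
S=\{q_1,\dots,q_m\},\quad W=\operatorname{span}S,\quad r=\dim W\le 2n,\quad \mathrm{Rad}=W\cap W^\perp .
$$

Let $2s=r-\dim\mathrm{Rad}$ be the rank of the form on $W$. The space $W^\perp$ labels the Pauli symmetries of the circuit, and $s\ge n-\dim W^\perp$.

### 2.2 Barren plateau phenomenon

Our starting point is the following result, although our proofs do not depend on it.

**Theorem 1** ([1, Corollary 1 and Theorem 4]). *For a circuit of $R_X$, $R_Z$, Hadamard and CNOT gates with independent uniform angles, $\partial_j\langle H\rangle$ has mean zero. Its variance is an explicit scalar times a sum of $3^{m-1}$ ZX-diagrams, obtained by substituting one of three fixed tensors for each parameter other than $\theta_j$.*

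### 2.3 Transvections

The *transvection* with axis $q$ is the symplectic involution $T_qp=p+[p,q]q$. For symplectic $\gamma$ we have $\gamma T_q\gamma^{-1}=T_{\gamma q}$.

Let $\Gamma$ be the group generated by the $T_q$ with $q\in S$, and call $D=\Gamma S$ the *closure* of $S$. It is the smallest set that contains $S$ and is closed under sums of anticommuting pairs. Thus the $iP_d$ with $d\in D$ form a basis of the dynamical Lie algebra, and $T_d\in\Gamma$ for all $d\in D$.

**Definition 1.** A run of consecutive rotations is a *complete block* if the transvections of its axes generate $\Gamma$.

In particular, a run that generates the whole dynamical Lie algebra is complete.

We call $S$ *connected* if the graph joining its anticommuting pairs is connected. If $[x,y]=1$, then $T_xT_yx=y$. It follows that $S$ is connected exactly when $D$ is a single $\Gamma$-orbit. In that case the axes of every complete block have closure $D$ and are connected. If also $|S|\ge2$, then $D\cap W^\perp=\emptyset$.

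**Definition 2.** Let $S$ be connected with $|S|\ge2$. We call $D$ *free* if there are vectors $x_1,\dots,x_N$, with $N=3$ or $N\ge5$, and a subspace $\mathcal Z\subseteq\mathrm{Rad}$ such that the vectors $d_{\mu\nu}=x_\mu+x_\nu$ satisfy

$$
[d_{\mu\nu},d_{\mu'\nu'}]=|\{\mu,\nu\}\cap\{\mu',\nu'\}| \bmod 2,\qquad D=\{d_{\mu\nu}+z:\mu\ne\nu,\ z\in\mathcal Z\}.
$$

Otherwise $D$ is *interacting*. We call $D$ *dense* if every $p\notin W^\perp$ anticommutes with at least $|W|/64$ elements of $D$.

A free closure consists of Majorana bilinears multiplied by conserved Pauli strings. Four Majorana modes are covered by $N=3$ and a suitable $\mathcal Z$.

## 3 Analyzing the BP phenomenon with transvections

The group $\Gamma$ acts unitarily on functions on $V$ by $(\gamma g)(p)=g(\gamma^{-1}p)$. Let $\Pi$ be the orthogonal projection that averages over each $\Gamma$-orbit, and put $\Pi_j=(I+T_{q_j})/2$.

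### 3.1 Representing variances as random walks

For a coset $\sigma\in V/W^\perp$, let $H_\sigma$ be the part of the Pauli expansion of $H$ with labels in $\sigma$. Fix $p_\sigma\in\sigma$ and define

$$
A_\sigma=P_{p_\sigma}H_\sigma,\qquad w_\sigma(p)=|\mathrm{Tr}(\rho P_pA_\sigma)|^2 .
$$

The operator $A_\sigma$ commutes with every rotation. Let $Q_j$ be multiplication by the indicator of $\{p:[p,q_j]=1\}$.

The next lemma is a form of the known orthogonality of Pauli paths; compare [9, 24]. It writes the variance in Theorem 1 as a sum of non-negative terms.

**Lemma 1.** *Under Assumption 1,*

$$
\mathbf{Var}[\langle H\rangle]=\sum_{\sigma\ne0}(\Pi_m\cdots\Pi_1w_\sigma)(p_\sigma),
$$

$$
\mathbf{Var}[\partial_j\langle H\rangle]=\sum_{\sigma\ne0}(\Pi_m\cdots\Pi_jQ_j\Pi_{j-1}\cdots\Pi_1w_\sigma)(p_\sigma).
$$

*Moreover,*

$$
\max_j\mathbf{Var}[\partial_j\langle H\rangle]\le\mathbf{Var}[\langle H\rangle]\le\sum_j\mathbf{Var}[\partial_j\langle H\rangle].\tag{1}
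$$

*Proof.* We have $U^\dagger H_\sigma U=(U^\dagger P_{p_\sigma}U)A_\sigma$. Conjugation by $R_q(\theta)$ fixes $P_p$ if $[p,q]=0$, and otherwise gives $\cos\theta\,P_p\pm\sin\theta\,P_{p+q}$. Hence $\langle H\rangle$ is a sum over $\sigma$ and over paths $p_\sigma=p_m,\dots,p_0$ with $p_{j-1}\in\{p_j,T_{q_j}p_j\}$. A path contributes $\pm\mathrm{Tr}(\rho P_{p_0}A_\sigma)$ times a monomial whose $j$-th factor is $1$, $\cos\theta_j$ or $\sin\theta_j$.

The monomial determines all increments $p_j+p_{j-1}$ and all values $[p_j,q_j]$. It therefore determines every $[p_\sigma,q_j]$, hence $\sigma$, and hence the path. It is constant exactly when $\sigma=0$.

Distinct monomials are orthogonal. The mean square of a monomial is the probability of its path when each $T_{q_j}$ is applied with probability $1/2$. This proves the first formula. The derivative $\partial_j$ removes the paths with $[p_j,q_j]=0$ and preserves the norms and orthogonality of the other monomials. This gives the second formula and (1). ∎

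### 3.2 The contraction of a block

**Theorem 2.** *For every sequence of axes $q_1,\dots,q_m$ spanning a space of dimension $r$, the operator $K=\Pi_m\cdots\Pi_1$ satisfies*

$$
\|K-\Pi\|\le1-c/r^2 .
$$

For a vector $g$ in a unitary representation of $\Gamma$, write $\Delta(\gamma)=\|g-\gamma g\|$, and write $\Delta(d)=\Delta(T_d)$ for $d\in D$. The triangle inequality gives

$$
\Delta(\gamma\gamma')\le\Delta(\gamma)+\Delta(\gamma'),\qquad \Delta(\gamma d)\le2\Delta(\gamma)+\Delta(d).\tag{2}
$$

For commuting involutions, simultaneous diagonalization gives the stronger bound

$$
\Delta(\gamma_1\cdots\gamma_k)^2\le\Delta(\gamma_1)^2+\dots+\Delta(\gamma_k)^2.\tag{3}
$$

In Lemmas 2–5, $S$ is connected and $|S|\ge2$. A *star* is a set of at least two vectors, one of which anticommutes with all the others.

The first step combines the proof of the detectability lemma in [25] with conjugation along shortest paths, as used in [18]. Shortest paths allow us to avoid any bound on the degree of the anticommutation graph.

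**Lemma 2.** *There is a star $S^*$ with closure $D$ such that, for every $f$ and $g=Kf$,*

$$
\Delta(y)^2\le144\,m\,(\|f\|^2-\|g\|^2)\qquad\text{for all }y\in S^*.
$$

*Proof.* Fix $a\in S$. For each $x\in S\setminus\{a\}$, choose a shortest path $a=x_0,x_1,\dots,x_k=x$ in the anticommutation graph and put

$$
x^*=T_{x_1}\cdots T_{x_{k-1}}x_k=x_1+\dots+x_k .
$$

Then $[a,x^*]=1$, so $a$ and the vectors $x^*$ form a star $S^*\subseteq D$. By induction on $k$, its closure contains $S$.

Let $f_0=f$, $f_i=\Pi_if_{i-1}$ and $\delta_i=\|f_i-f_{i-1}\|$. Then $\sum_i\delta_i^2=\|f\|^2-\|g\|^2$. If $x=q_j$, then $(I-T_x)f_j=0$. A later step $i$ does not increase $\|(I-T_x)f_{i-1}\|$ if $[q_i,x]=0$, since $\Pi_i$ then commutes with $T_x$. Otherwise it increases this norm by at most $2\delta_i$. Hence

$$
\Delta(x)\le2\sum_{i:[q_i,x]=1}\delta_i .
$$

A vertex is adjacent to at most three vertices of a shortest path. By (2), every $y\in S^*$ therefore has $\Delta(y)\le12\sum_i\delta_i$. The Cauchy–Schwarz inequality finishes the proof. ∎

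The next lemma is a quantitative version of the classification of transvection groups and Pauli Lie algebras [20, 21, 22, 23]. The algebraic alternatives are known. We need the bounds on $\Delta$ as well, so we give a full proof.

**Lemma 3.** *Suppose that $\Delta\le\eta$ on a star with closure $D$. Then at least one of the following holds.*

- *(I) $D$ is free, and $\mathcal Z$ has a spanning set $\mathcal Z_0\ni0$ such that $\Delta(d_{\mu\nu}+z+z')\le C\eta$ for all $\mu\neq\nu$ and $z,z'\in\mathcal Z_0$.*
- *(II) $D$ is dense, and $\Delta(d)\le C\sqrt r\,\eta$ for all $d\in D$.*

*Proof.* See Appendix A. ∎

The following lemma removes the dependence on the number of gates.

**Lemma 4.**

- *(a) Some subset of $S$ with at most $r+68$ elements has closure $D$.*
- *(b) There is a sequence of at most $2(r+68)$ axes with closure $D$ whose operator $K'$ satisfies $\|K-\Pi\|\le\|K'-\Pi\|$.*

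*Proof.* See Appendix B. ∎

For linear functionals $\lambda,\chi:\mathrm{Rad}\to\mathbb F_2$, the *sector* $(\lambda,\chi)$ consists of the functions $g$ such that, for all $z\in\mathrm{Rad}$,

$$
g(p)=0\ \text{ if }\ [p,z]\ne\lambda(z),\qquad g(p+z)=(-1)^{\chi(z)}g(p).
$$

The sectors give an orthogonal decomposition of the space of functions. They are $\Gamma$-invariant because $\Gamma$ is symplectic and fixes $\mathrm{Rad}$ pointwise. For later use, we allow $g$ to take values in any finite-dimensional Hilbert space.

**Lemma 5.** *If $g$ lies in a sector and $\Delta\le\eta$ on a star with closure $D$, then $\|g-\Pi g\|^2\le Cr\eta^2$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* Suppose first that $S$ is connected. If $|S|=1$, then $K=\Pi$. Otherwise, by Lemma 4(b), we may assume $m\le2(r+68)$. It suffices to consider $f$ in a single sector with $\Pi f=0$. Then $g=Kf$ lies in the same sector and $\Pi g=0$. Lemmas 2 and 5 give

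$$
\|g\|^2\le Crm\,(\|f\|^2-\|g\|^2),
$$

so $\|g\|\le(1-c/r^2)\|f\|$.

In general, operators belonging to different connected components of $S$ commute. Thus $K=\prod_iK^{(i)}$ and $\Pi=\prod_i\Pi^{(i)}$, with one factor for each component. Every joint eigenspace of the $\Pi^{(i)}$ is invariant under all the $K^{(i)}$. If some $\Pi^{(i)}$ vanishes on it, then $K^{(i)}$ has norm at most $1-c/r^2$ there, and the other factors are contractions. On the remaining eigenspace, $K=\Pi=I$. ∎

### 3.3 The variance of gradients

Let $\Omega_\sigma=\Gamma p_\sigma$, and define

$$
v_\sigma=\frac1{|\Omega_\sigma|}\sum_{p\in\Omega_\sigma}|\mathrm{Tr}(\rho P_pA_\sigma)|^2,\qquad
\beta_{j,\sigma}=\frac{|\{p\in\Omega_\sigma:[p,q_j]=1\}|}{|\Omega_\sigma|}.
$$

We write $x=(1\pm\varepsilon)y$ for $|x-y|\le\varepsilon y$. The following is our main result.

**Theorem 3.** *Suppose that Assumption 1 holds. Let $0<\varepsilon\le1$ and $B\ge Cr^2(r+\log(1/\varepsilon))$, and let $\rho$ and $H$ be arbitrary.*

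*(a) If the circuit contains $B$ disjoint complete blocks, then*

$$
\mathbf{Var}[\langle H\rangle]=(1\pm\varepsilon)\sum_{\sigma\ne0}v_\sigma .
$$

*(b) If it contains $B$ disjoint complete blocks on each side of the $j$-th rotation, then*

$$
\mathbf{Var}[\partial_j\langle H\rangle]=(1\pm\varepsilon)\sum_{\sigma\ne0}\beta_{j,\sigma}v_\sigma .
$$

*Proof.* Let $K$ be the product of the $\Pi_i$ over a run containing $B$ disjoint complete blocks. Each $\Pi_i$ is a contraction with $\Pi_i\Pi=\Pi\Pi_i=\Pi$. Applying Theorem 2 to each block gives

$$
\|K-\Pi\|\le e^{-cB/r^2}\le2^{-r}\varepsilon/3 .
$$

Both matrices vanish between different orbits. An orbit $\Omega$ lies in a coset of $W$, so the entries of $\Pi$ on it are $1/|\Omega|\ge2^{-r}$. Hence $K=(1\pm\varepsilon/3)\Pi$ entry by entry.

All matrices and functions in Lemma 1 are non-negative, so we may substitute this estimate there, once for (a) and twice for (b). Finally, $(\Pi w_\sigma)(p_\sigma)=v_\sigma$ and $(\Pi Q_j\Pi w_\sigma)(p_\sigma)=\beta_{j,\sigma}v_\sigma$. ∎

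By (1), a polynomial-size circuit satisfying (a) with $\varepsilon=1/2$ has BPs in all its parameters if and only if $\sum_{\sigma\neq0}v_\sigma\le2^{-\Omega(n)}\|H\|^2$. For interacting circuits, this sum can be bounded without knowing $\rho$.

**Theorem 4.** *Let $S$ be connected with interacting closure. Then*

$$
\sum_{\sigma\ne0}v_\sigma\le64\cdot2^{-s}\|H\|^2.\tag{4}
$$

*If Assumption 1 holds and the circuit contains $Cr^3$ disjoint complete blocks, then for every $\rho$, $H$ and $j$,*

$$
\mathbf{Var}[\partial_j\langle H\rangle]\le128\cdot2^{-s}\|H\|^2 .
$$

*Proof.* By Lemmas 2 and 3, applied with $g=0$, the closure is dense. For $\sigma\ne0$, the orbit $\Omega_\sigma\subseteq p_\sigma+W$ therefore has at least $|W|/64$ elements. Thus

$$
v_\sigma\le\frac{64}{|W|}\sum_{w\in W}|\mathrm{Tr}(P_wH_\sigma\rho)|^2 .
$$

Write $W=W_0\oplus\mathrm{Rad}$. After a Clifford change of basis, $W_0$ labels all Pauli strings on $s$ qubits. If $M_0$ is the partial trace of an operator $M$ onto these qubits, then in Schatten norms

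$$
\sum_{w\in W_0}|\mathrm{Tr}(P_wM)|^2=2^s\|M_0\|_2^2\le2^s\|M\|_1^2 .
$$

Take $M=P_zH_\sigma\rho$ with $z\in\mathrm{Rad}$. Hölder's inequality gives $\|M\|_1^2\le\mathrm{Tr}(\rho H_\sigma^2)$. Since $|W_0|=4^s$, we get $v_\sigma\le64\cdot2^{-s}\,\mathrm{Tr}(\rho H_\sigma^2)$. Now (4) follows from

$$
\sum_\sigma H_\sigma^2=\frac1{|W|}\sum_{w\in W}P_wH^2P_w\preceq\|H\|^2I .
$$

The last claim follows from (1) and Theorem 3(a) with $\varepsilon=1$. ∎

If $S$ is disconnected, Theorem 4 can be applied to the subcircuit formed by the component of $q_j$. The other rotations commute with that subcircuit, so we may condition on their angles and absorb them into $\rho$.

The angles need not be uniform.

**Theorem 5.** *Let $S$ be connected with interacting closure. Suppose that the angles are independent and that $|\mathbf E e^{ik\theta_j}|^2\le1-\alpha$ for all $j$ and $k=1,2$, where $\alpha>0$. If the circuit contains $B$ disjoint complete blocks of at most $\ell$ rotations each, then for every $\rho$, $H$ and $j$,*

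$$
\mathbf E\big[(\partial_j\langle H\rangle)^2\big]\le\big(64\cdot2^{-s}+2^ne^{-c\alpha B/(\ell r)}\big)\|H\|^2 .
$$

*Proof.* See Appendix D. ∎

For Gaussian angles with arbitrary means and variance $\tau^2\le1$, we may take $\alpha=\tau^2/2$. If $\ell=O(n)$ and $s=\Omega(n)$, BPs appear after $O(n^3/\tau^2)$ blocks. So an initialization variance inversely proportional to the depth, as proposed in [28], is necessary up to a factor $O(n^3)$.

## 4 Analyzing the BP phenomenon for four families of PQCs

### 4.1 Periodic ansatz

Repeat any layer of Clifford gates and Pauli rotations $L$ times, with independent uniform angles. The axes of successive layers are $S_1,\phi S_1,\phi^2S_1,\dots$ for a symplectic map $\phi$; compare [29].

Let $\Gamma_t$ be the group of the first $t$ layers. Then $\Gamma_{t+1}=\langle\Gamma_1,\phi\Gamma_t\phi^{-1}\rangle$. Once $\Gamma_{t+1}=\Gamma_t$, this group is normalized by $\phi$, and any $t$ consecutive layers form a complete block. Each strict inclusion at least doubles the order, and $|\mathrm{Sp}(2n,2)|\le2^{2n^2+n}$. So equality occurs for some $t\le2n^2+n$.

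Thus Theorem 3(a) applies to every periodic ansatz once $L\ge Ctn^2(n+\log(1/\varepsilon))$, which is always polynomial. If the layer has no fixed gates, then $t=1$.

### 4.2 Hardware-efficient ansatz

For $n\ge2$, consider the set

$$
\{Z_1,\dots,Z_n,\ X_1X_2,\dots,X_{n-1}X_n,\ X_{n-1},\ X_n\}.\tag{5}
$$

Its closure is $V\setminus\{0\}$. Indeed, on the last two qubits we obtain all one-qubit Pauli operators, and their transvections carry $X_{n-1}X_n$ to all nine strings of weight two.

Suppose that the closure contains every non-identity string $P$ on the qubits after $i$, where $i\le n-2$. These strings form one orbit under their own transvections. So $X_iX_{i+1}$ gives every $X_iP$, and $Z_i$ then gives every $Y_iP$. Write $P\propto P'P''$ with commuting non-identity strings on the same qubits. The anticommuting pair $X_iP'$, $Y_iP''$ gives $Z_iP$. Finally, $X_iP$ and $Z_iP$ give $Y_i$, and hence $X_i$. This completes the induction.

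Now let each layer apply $R_ZR_XR_Z$ to every qubit, followed by $\mathrm{CNOT}_{1,2},\dots,\mathrm{CNOT}_{n-1,n}$ and optionally $\mathrm{CNOT}_{n,1}$. Pulling $X_i$ back through the CNOT gates gives $X_iX_{i+1}$ for $i<n$. Hence, up to a symplectic map, the axes of two consecutive layers contain (5), and they form a complete block.

Here $W^\perp=0$, and $V\setminus\{0\}$ is a single orbit. Let $\bar H$ be the traceless part of $H$. For a gate with $Cn^2(n+\log(1/\varepsilon))$ layers on each side, Theorem 3 gives

$$
\mathbf{Var}[\partial_j\langle H\rangle]=(1\pm\varepsilon)\,\frac{2^{n-1}(2^n\,\mathrm{Tr}\rho^2-1)}{(4^n-1)^2}\,\mathrm{Tr}\bar H^2.\tag{6}
$$

In [1], BPs for an ansatz of this kind were obtained as $L\to\infty$, without a bound on how the rate depends on $n$. We do not claim that our depth bound is optimal for this particular ansatz.

### 4.3 Matchgate ansatz

Remove $X_{n-1}$ and $X_n$ from (5), and put

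$$
c_{2i-1}=Z_1\cdots Z_{i-1}X_i,\qquad c_{2i}=Z_1\cdots Z_{i-1}Y_i .
$$

The remaining axes are proportional to $c_\mu c_{\mu+1}$. Their closure is free and consists of the $n(2n-1)$ bilinears $c_\mu c_\nu$.

Take $H=Z_1$ and input $|0\cdots0\rangle$. Exactly $n$ bilinears are diagonal, and $4(n-1)$ anticommute with a given axis. Under the depth condition of Theorem 3(b),

$$
\mathbf{Var}[\partial_j\langle H\rangle]=(1\pm\varepsilon)\frac{4(n-1)}{n(2n-1)^2}.
$$

There is no BP, as expected from [10, 11, 12]. So free closures must be excluded from Theorem 4.

### 4.4 A chain with an interacting end

Let $n\ge4$ and use all the axes in (5). Start with a column of $R_Z$ gates. Then apply $L$ layers, each consisting of the rotations about all $X_iX_{i+1}$, the rotations about $X_{n-1}$ and $X_n$, and another column of $R_Z$ gates. Every layer is a complete block, and the circuit can be written with the gate set of [1].

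**Theorem 6.** *Take uniform angles, $H=X_1$ and input $|{+}0\cdots0\rangle$. If $\theta_j$ belongs to any $R_Z$ gate on the first qubit, then*

$$
\mathbf{Var}[\partial_j\langle H\rangle]\ge\frac{e^{-2L/n^2}}{2n^2}.
$$

*Consequently, the order $r^3$ in Theorems 3 and 4 and the order $r^{-2}$ in Theorem 2 are optimal.*

*Proof.* The walk of Lemma 1 starts at $c_1$. Call $\{c_{2i-1},c_{2i}\}$ cell $i$. A column of $R_Z$ gates makes the position uniform within its cell. The transvection of $X_iX_{i+1}$ exchanges $c_{2i}$ and $c_{2i+1}$ and fixes the other $c_\mu$. The axes $X_{n-1},X_n$ commute with the first $n-2$ cells.

Discard the paths that enter cell $n-1$. The cell index then evolves by the symmetric tridiagonal matrix $G$ of size $n-2$ with off-diagonal entries $1/4$ and diagonal $(3/4,1/2,\dots,1/2)$.

Keep only the paths that are in cell 1 at gate $j$ and end at $c_1$. They anticommute with $Z_1$ at gate $j$ and have final weight $1$. If gate $j$ lies in layer $t$, counting the initial column as layer $0$, then

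$$
\mathbf{Var}[\partial_j\langle H\rangle]\ge\tfrac12(G^t)_{11}(G^{L-t})_{11}.
$$

The matrix $G$ is positive semidefinite by diagonal dominance. With $\omega=\pi/(2n-3)$, it has the eigenvector $(\cos((i-\frac12)\omega))_i$ with eigenvalue

$$
\cos^2(\omega/2)\ge e^{-\tan^2(\omega/2)}\ge e^{-2/n^2}.
$$

The first entry of this positive vector is its largest. Hence $(G^t)_{11}\ge e^{-2t/n^2}/n$, which proves the bound.

Here $r=2n$ and $s=n$, and the limiting value in (6) is at most $2^{-n}$. A variance of $2^{-\Omega(n)}$ therefore requires $L=\Omega(n^3)$. A gap of larger order than $r^{-2}$ in Theorem 2 would, by the proof of Theorem 3, give such a variance after $o(n^3)$ layers. ∎

## 5 Discussion

We evaluated the variance of Zhao and Gao for every circuit in their class that contains $Cn^3$ complete blocks, and showed that this threshold is optimal up to the constant. The error is relative, so the result distinguishes exponentially small variances from polynomially small ones. It also justifies the 2-design formulas at polynomial depth for every periodic ansatz of Clifford gates and Pauli rotations.

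Our constants are large, and we have not optimized them. Circuits with few complete blocks, such as tree tensor networks and QCNNs, still require the exact methods of [1, 7, 9]. We also leave open whether $O(n^2\log n)$ blocks always suffice for inverse-polynomial additive error. Theorem 6 is consistent with this possibility.

## A Proof of Lemma 3

The case distinction below is the contextuality criterion of Kirby and Love [26]. The use of abelian subgroups to control displacements follows work on Kazhdan constants, such as [27].

Call an element of $D$ or $\Gamma$ *cheap* if its value of $\Delta$ is at most $C\eta$. By (2), a bounded number of products, or of sums of anticommuting pairs, preserves cheapness.

Let $S^*$ be the star. Let $l_1$ be its centre and $l_2$ another of its elements, and put $l_3=l_1+l_2$ and $\Lambda_1=\{l_1,l_2,l_3\}$. The transvections of $\Lambda_1$ permute $\Lambda_1$ transitively and fix $\Lambda_1^\perp$. Call $u\in\Lambda_1^\perp$ *admissible* if $\Lambda_1+u\subseteq D$, and *good* if these three vectors are also cheap. In both cases it suffices to check one of the three.

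Every element of $S^*$ anticommutes with $l_1$ or $l_2$. It therefore has the form $l+u$ with $l\in\Lambda_1$ and $u$ good. Let $\mathcal U\ni0$ be the set of these $u$. We use the following rule.

**(R)** If $u,u'$ commute and are both admissible, or both good, then so is $u+u'$.

Indeed, $l_1+u$ and $l_2+u'$ anticommute, and their sum is $l_3+u+u'$.

Let $\mathcal U_0$ consist of the elements of $\mathcal U$ that commute with all of $\mathcal U$, and let $\mathcal U_1=\mathcal U\setminus\mathcal U_0$.

### A.1 Commutation is transitive on $\mathcal U_1$

Commutation is then an equivalence relation on $\mathcal U_1$. Choose representatives $u_1,\dots,u_k$ of its classes. They anticommute pairwise, and $k\ne1$.

Let $\mathcal Z_0$ consist of $\mathcal U_0$ and all vectors $u+u_i$ with $u$ in the class of $u_i$. These vectors are good and commute with $\mathcal U$ and $\Lambda_1$. So their span $\mathcal Z$ lies in $\mathrm{Rad}$. By (R), all vectors in $\mathcal Z$ and in $u_i+\mathcal Z$ are admissible. Also, $z+z'$ and $u_i+z+z'$ are good for $z,z'\in\mathcal Z_0$.

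Put $(x_1,\dots,x_N)=(l_1,l_2,l_3,u_1,\dots,u_k)$. Then, modulo 2,

$$
[x_\mu,x_\nu]=1+\mathbf 1_{\mu=\nu}+\mathbf 1_{\mu\le3}+\mathbf 1_{\nu\le3}.
$$

This gives the commutation relations in Definition 2. The set $\{d_{\mu\nu}+z:\mu\neq\nu,\ z\in\mathcal Z\}$ contains $S^*$ and is closed under sums of anticommuting pairs, so it contains $D$.

Conversely, $d_{\mu\nu}+z\in D$ by admissibility if $\min(\mu,\nu)\le3$. Otherwise it is the sum of the anticommuting pair $d_{1\mu}+z$, $d_{1\nu}$. The same argument with good vectors gives the bound in (I).

### A.2 Commutation is not transitive on $\mathcal U_1$

There are $x,y,y'\in\mathcal U_1$ with $[x,y]=[x,y']=0$ and $[y,y']=1$, and there is $x'\in\mathcal U$ with $[x,x']=1$.

**Step 1: a cheap subgroup of bounded size.** These four vectors span a nondegenerate space of dimension four. Identify it with the two-qubit Pauli labels so that $x=XI$, $y=IX$ and $y'=IZ$. Exchanging $Y$ and $Z$ on the first qubit if necessary, we may assume $x'\in\{ZI,ZZ,ZX,YY\}$. Consider the Peres–Mermin square

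$$
\begin{matrix}XI&IX&XX\\ IZ&ZI&ZZ\\ XZ&ZX&YY\end{matrix}
$$

Each row and column consists of commuting vectors with sum zero. By (R), the first row and first column are good. So are the row and column of $x'$, and then so is the remaining entry.

Let $\Lambda_2=\{YI,XY,ZY\}$ and $\Lambda_3=\{IY,YX,YZ\}$. Each of these six vectors is the sum of two anticommuting entries $u,u'$ of the square. It equals $(l_1+u)+(l_1+u')$, so it is a cheap element of $D$. The nine entries of the square form the set $\Lambda_2+\Lambda_3$.

The sets $\Lambda_i\cup\{0\}$ are mutually orthogonal nondegenerate planes. Let $F$ be their direct sum. The *weight* of $f\in F$ is its number of nonzero components, and $\kappa(f)$ is the parity of the weight. Checking each plane gives

$$
\kappa(f+f')=\kappa(f)+\kappa(f')+[f,f'].\tag{7}
$$

We have shown that all vectors of odd weight are cheap elements of $D$. Their transvections generate a group $\Gamma_F$ of bounded order, so every element of $\Gamma_F$ is cheap.

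The transvections of weight one act transitively on the vectors with a given support. Suitable transvections of weight three send weight one to weight three, and send any support of size two to any other. Hence $\Gamma_F$ is transitive on the nonzero vectors of each parity. It fixes $F^\perp$, so for $t\in F^\perp$ and $b\in\mathbb F_2$ the set

$$
\mathcal X(t,b)=\{f+t:\ f\in F\setminus\{0\},\ \kappa(f)=1+b\}
$$

is a single $\Gamma_F$-orbit.

**Step 2: an abelian subgroup.** Each element of $S^*$ has a nonzero component in $F$, so it lies in some $\mathcal X(t,b)$. Call these pairs $(t,b)$ *initial*. For an initial pair, $\mathcal X(t,b)$ consists of cheap elements of $D$.

Let $\mathcal A$ be the group generated by the initial pairs under the product

$$
(t,b)(t',b')=(t+t',\ b+b'+[t,t']).
$$

It is an elementary abelian 2-group of order at most $2^{r-5}$. So each of its elements is a product of at most $r$ initial pairs.

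Choose $e_i\in\Lambda_i$ for $i=1,2,3$, and put $e=e_1+e_2$. For $u\in e^\perp$, define the Eichler transformation

$$
E_{u,b}\,p=p+[p,e]u+([p,u]+b[p,e])e .
$$

Direct substitution gives

$$
E_{u,b}E_{u',b'}=E_{u+u',\,b+b'+[u,u']},\qquad E_{u,1}=T_uT_{u+e}.
$$

In particular, these maps are commuting involutions.

For an initial pair $(t,b)$, put $f=e_3+be_1$. Both $f+t$ and $f+e+t$ lie in $\mathcal X(t,b)$, so $E_{f+t,1}$ is a cheap element of $\Gamma$. The maps $E_{e_1,1}$ and $E_{e_3,1}$ lie in $\Gamma_F$. Hence

$$
E_{t,b}=E_{f+t,1}\,E_{e_3,1}\,(E_{e_1,1})^{b}
$$

is cheap. By (3), every $(t,b)\in\mathcal A$ satisfies $E_{t,b}\in\Gamma$ and $\Delta(E_{t,b})\le C\sqrt r\,\eta$.

Take $d_0\in\Lambda_1\setminus\{e_1\}$. Then $E_{t,b}d_0=d_0+be+t\in\mathcal X(t,b)$. By (2) and Step 1, for every $(t,b)\in\mathcal A$,

$$
\mathcal X(t,b)\subseteq D,\qquad \Delta\le C\sqrt r\,\eta\ \text{ on }\mathcal X(t,b).\tag{8}
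$$

**Step 3: the remaining elements of $D$.** By (7), the set

$$
\{f+t:\ (t,b)\in\mathcal A,\ f\in F,\ \kappa(f)=1+b\}
$$

is closed under sums of anticommuting pairs. It contains $S^*$, so it contains $D$. Thus (8) covers every element of $D$ with a nonzero component in $F$.

If $d\in D\cap F^\perp$, choose $a\in S^*$ with $[a,d]=1$, which is possible because $d\notin W^\perp$. Then $a+d$ is covered by (8), and $d=T_a(a+d)$. So $\Delta(d)\le C\sqrt r\,\eta$ as well.

**Step 4: density.** Let $p\notin W^\perp$. The number of elements of $D$ anticommuting with $p$ is constant on the orbit of $p$. Since $D$ is a single orbit spanning $W$, we may assume $[p,l_1]=1$.

Then $[p,\cdot]$ takes both values on $\Lambda_1$, and also on $\Lambda_1+e_2$. So every $\mathcal X(t,b)$ contains a vector anticommuting with $p$. As $(t,b)$ ranges over $\mathcal A$, the vector $t$ ranges over $W\cap F^\perp$, which has $|W|/64$ elements. This proves (II). ∎

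## B Proof of Lemma 4

**(a)** We first find a connected basis $S_0\subseteq S$ of $W$, starting from one vector. If the current span is not $W$, connectedness gives an element of $S$ outside the span that anticommutes with an element inside it. This element anticommutes with one of the chosen vectors, and we add it.

Next, add elements of $S$ one at a time, each outside the current closure. This gives closures $D_0\subsetneq\dots\subsetneq D_k=D$. Every element of $S$ anticommutes with an element of $S_0$, so each $D_i$ is connected and spans $W$. By Lemmas 2 and 3 with $g=0$, each $D_i$ is free or dense.

Suppose that $D_i$ is dense and $i<k$, and let $x$ be the next added element. For each $d\in D_i$ with $[x,d]=1$, the vector $x+d=T_dx$ lies in $D_{i+1}\setminus D_i$. Hence $|D_{i+1}|\ge|D_i|+|W|/64$. There are at most 64 such indices.

Suppose that $D_i$ is free. The form on the span of the $d_{\mu\nu}$ is induced by the dot product on the even-weight vectors of $\mathbb F_2^N$. Its rank is $2\lfloor(N-1)/2\rfloor$, so $N\in\{2s+1,2s+2\}$. Moreover,

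$$
r-2s-1\le r-(N-1)\le\dim\mathcal Z\le r-2s .
$$

Since $N\ne4$, distinct pairs $\{\mu,\nu\}$ have distinct commutation patterns, and $|D_i|=\binom N2|\mathcal Z|$. This number has at most four possible values, so at most four of the $D_i$ are free.

Therefore $k\le68$, which proves (a).

**(b)** Write $T_i=T_{q_i}$ and $q_i'=T_1\cdots T_{i-1}q_i$. By induction on $i$, the first $i$ terms of $(q_i)$ and $(q'_i)$ have the same closure. By (a), there are index sets $J,J'$, each of size at most $r+68$, such that $\{q_i\}_{i\in J}$ and $\{q_i'\}_{i\in J'}$ both have closure $D$.

If $m>2(r+68)$, choose $j\notin J\cup J'$. Expanding $\Pi_j$ gives

$$
K=\tfrac12K_0+\tfrac12T_jK_1,
$$

where $K_b$ is the operator of the sequence

$$
q_1,\dots,q_{j-1},\ T_j^bq_{j+1},\dots,T_j^bq_m .
$$

Both sequences lie in $D$. The one with $b=0$ contains $\{q_i\}_{i\in J}$, so its closure is $D$. The closure of the one with $b=1$ contains $q_i'$ for $i<j$. It also contains $q_i'$ for $i>j$, because

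$$
q_i'=T_1\cdots T_{j-1}\,(T_jT_{j+1}T_j)\cdots(T_jT_{i-1}T_j)\,T_jq_i .
$$

So it contains $\{q_i'\}_{i\in J'}$ and equals $D$ too.

Since $T_j\Pi=\Pi$, we have $\|K-\Pi\|\le\max_b\|K_b-\Pi\|$. We have shortened the sequence by one, and repeating this step proves (b). ∎

## C Proof of Lemma 5

The transvections $T_d$ with $d\in D$ form one conjugacy class of $\Gamma$. Hence

$$
M=\frac1{|D|}\sum_{d\in D}\frac{I-T_d}2
$$

acts as a scalar $\xi_{\mathcal E}$ on each irreducible subrepresentation $\mathcal E$. Taking traces shows that $\xi_{\mathcal E}$ is the fraction of eigenvalues of $T_d$ on $\mathcal E$ that equal $-1$.

Let $\xi$ be the minimum of $\xi_{\mathcal E}$ over the nontrivial $\mathcal E$ occurring in $\mathbb C^V$. Vector-valued functions only add copies of these representations. Thus

$$
\xi\,\|g-\Pi g\|^2\le\langle g,Mg\rangle\le\tfrac14\max_{d\in D}\Delta(d)^2.\tag{9}
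$$

We treat the two alternatives of Lemma 3 separately.

**Alternative (I).** By Lemma 4(a), at most $r+68$ of the $T_d$ generate $\Gamma$. Their fixed spaces in a nontrivial irreducible $\mathcal E$ have zero intersection, and each has codimension $\xi_{\mathcal E}\dim\mathcal E$. Hence $\xi\ge1/(r+68)$.

Let $g$ lie in the sector $(\lambda,\chi)$. For $z\in\mathcal Z$ and $p$ with $[p,\cdot]|_{\mathrm{Rad}}=\lambda$, we have

$$
(T_{d_{\mu\nu}+z}\,g)(p)=\begin{cases}g(p)&\text{if }[p,d_{\mu\nu}]=\lambda(z),\\(-1)^{\chi(z)}g(p+d_{\mu\nu})&\text{otherwise.}\end{cases}
$$

At all other $p$ the value is zero. So $\Delta(d_{\mu\nu}+z)$ depends on $z$ only through $(\lambda(z),\chi(z))\in\mathbb F_2^2$. Every value of this pair on $\mathcal Z$ is attained by a sum of two elements of $\mathcal Z_0$. By (I), we get $\Delta(d)\le C\eta$ for all $d\in D$, and (9) proves the lemma.

**Alternative (II).** By (9), it suffices to prove $\xi\ge1/256$. We use a trace and multiplicity argument in the style of [30].

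A nontrivial $\mathcal E$ embeds in $\mathbb C^\Omega$ for some orbit $\Omega$ outside $W^\perp$. Every $p\in\Omega$ anticommutes with the same number $k\ge|W|/64$ of elements $d\in D$. Joining $p$ to the corresponding vectors $p+d$ gives a simple $k$-regular graph. If $G$ is its adjacency matrix divided by $k$, then on $\mathbb C^\Omega$

$$
M=\frac{k}{2|D|}(I-G),\qquad \mathrm{Tr}\,G^2=\frac{|\Omega|}k\le64 .
$$

The matrix $G$ acts as a real scalar on $\mathcal E$. If this scalar is at most $1/2$, then $\xi_{\mathcal E}\ge1/256$, because $|D|\le|W|$. Otherwise the trace bound gives $\dim\mathcal E\le256$. Since $\mathcal E$ is nontrivial, $T_d$ has at least one eigenvalue $-1$ on it, and again $\xi_{\mathcal E}\ge1/256$. ∎

## D Proof of Theorem 5

**The two-copy representation.** Let $\mathcal H$ be the space of operators on two copies of the system, with the Hilbert–Schmidt norm. Let $\mathcal R_q(\theta)$ be conjugation by $R_q(\theta)^\dagger\otimes R_q(\theta)^\dagger$. Its eigenvalues are $e^{ik\theta}$ with $|k|\le2$. Let $\hat\Pi_q$ project onto the part with $k=0$, and put $\hat T_q=\mathcal R_q(\pi/2)$. A vector fixed by $\hat T_q$ is fixed by every $\mathcal R_q(\theta)$. Also,

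$$
\hat T_x\hat T_y\hat T_x^{-1}=\hat T_{T_xy}^{\pm1},\qquad \hat T_q^2(P_p\otimes P_{p'})=(-1)^{[p+p',q]}P_p\otimes P_{p'} .
$$

Let $\mathcal H_0$ be the span of the operators $P_p\otimes P_pP_y$ with $p\in V$ and $y\in W^\perp$. It is the common fixed space of the commuting involutions $\hat T_q^2$, as $q$ ranges over any basis of $W$. It is a direct sum of copies of $\mathbb C^V$ indexed by $y$, on which $\hat T_d$ acts as $T_d$ for $d\in D$. Hence the projection $\hat\Pi$ onto its $\Gamma$-invariant vectors is the projection onto the vectors of $\mathcal H$ fixed by all the rotations.

For $z\in\mathrm{Rad}$, conjugation by $P_z\otimes I$ and left multiplication by $P_z\otimes P_z$ are unitary involutions of $\mathcal H$. They commute with one another and with all the rotations. Their joint eigenspaces meet $\mathcal H_0$ in sectors.

**Contraction of one block.** Number the rotations of a complete block in the order in which their averages $\Phi_i=\mathbf E\,\mathcal R_{q_i}(\theta_i)$ act. Take $f$ in one of the joint eigenspaces, with $\hat\Pi f=0$. Put $f_0=f$ and $f_i=\Phi_if_{i-1}$, let $g$ be the last of these vectors, and let $\delta_i=\|(I-\hat\Pi_{q_i})f_{i-1}\|$. The hypothesis on the angles gives

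$$
\alpha\sum_i\delta_i^2\le\|f\|^2-\|g\|^2,\qquad\|f_i-f_{i-1}\|\le2\delta_i,\qquad\|(I-\hat T_{q_i})f_i\|\le2\delta_i .
$$

The contraction $\Phi_i$ commutes with $\hat T_{q_j}$ when $[q_i,q_j]=0$. As in Lemma 2, it follows that

$$
\|(I-\hat T_{q_j})g\|\le2\delta_j+4\sum_{i:[q_i,q_j]=1}\delta_i .
$$

Summing along shortest paths gives a star $S^*$ with closure $D$ such that $\|(I-\hat T_y)g\|\le\eta$ for all $y\in S^*$, where

$$
\eta^2=C\ell\,(\|f\|^2-\|g\|^2)/\alpha .
$$

Let $g_0$ be the projection of $g$ onto $\mathcal H_0$. Summing over a basis of $W$ contained in $S^*$, we get

$$
\|g-g_0\|^2\le\tfrac14\sum_y\|(I-\hat T_y^2)g\|^2\le r\eta^2 .
$$

The projection onto $\mathcal H_0$ commutes with each $\hat T_y$ and preserves the joint eigenspaces. So Lemma 5 applies to $g_0$. Since $\Pi g_0=\hat\Pi g=0$, it gives $\|g_0\|^2\le Cr\eta^2$. Thus $\|g\|^2\le Cr\eta^2$, and the block has norm at most $1-c\alpha/(\ell r)$ on $\ker\hat\Pi$.

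**The gradient.** Let $H_0$ be the part of $H$ in the zero coset, and put $h_0=\mathrm{Tr}(\rho H_0)$. If $\Phi$ is the averaged two-copy map of the whole circuit, then

$$
\mathbf E[(\langle H\rangle-h_0)^2]=\big\langle\rho^{\otimes2},\ \Phi\big((H-H_0)^{\otimes2}\big)\big\rangle .
$$

We have $\|\rho^{\otimes2}\|_2\le1$ and $\|(H-H_0)^{\otimes2}\|_2\le2^n\|H\|^2$. So replacing $\Phi$ by $\hat\Pi$ changes the right-hand side by at most $2^n\|H\|^2e^{-c\alpha B/(\ell r)}$.

The value with $\hat\Pi$ depends neither on the angle distributions nor on the number of blocks. Taking uniform angles and letting the number of blocks tend to infinity, Theorem 3(a) identifies it with $\sum_{\sigma\ne0}v_\sigma$. By (4), $\mathbf E[(\langle H\rangle-h_0)^2]$ obeys the bound claimed in the theorem.

Finally, let $\langle H\rangle_\pm$ be the cost with $\theta_j$ shifted by $\pm\pi/2$. The parameter-shift rule gives

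$$
(\partial_j\langle H\rangle)^2=\tfrac14(\langle H\rangle_+-\langle H\rangle_-)^2\le\tfrac12\sum_\pm(\langle H\rangle_\pm-h_0)^2 .
$$

The shifted angles satisfy the same hypothesis, so taking expectations completes the proof. ∎
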